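# Beating the coupon collector: learning a Latent $k$-simplex from $k+O(\log k)$ samples, with applications to LDA

Claude

*Autonomous unpublished manuscript*

## Abstract

The near-optimal sample complexity bound of Bhattacharyya and Kannan for LDA with $k$ topics asks for order $k\ln k$ documents, however long they are, and a coupon collector argument suggests that this is unavoidable. We show that it is avoidable when the topics are affinely independent. All vertices of a latent simplex with prior $Dir(k,1/k)$ can be learned from $k+O(\ln k)$ points, even under adversarial perturbations of inverse polynomial size. At this sample size about half of the vertices have no data point near them. For LDA with $d\ge 2k+2$ words in the vocabulary, $m\ge d\,\mathrm{polylog}(k)$ words per document, and each topic at constant $L_1$ distance from the affine hull of the others, we prove that the optimal number of documents is
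$$\Theta\Big(k+\frac{k\ln k}{\ln (m/d)}\Big).$$
It is $(1+o(1))k$ once $m\ge d\,\mathrm{poly}(k)$. No anchor words are assumed.

## 1. Introduction

Bhattacharyya & Kannan (2020b) proved that $O^*(dk)$ tokens suffice to learn the topics of Latent Dirichlet Allocation (LDA; Blei et al., 2003) with prior $Dir(k,1/k)$. They treat the topics as vertices of a Latent $k$-polytope (**LKP**) and estimate each vertex by averaging documents near it. Their theorem also requires $n=\Omega(k\ln k)$ documents. They justify this by the coupon collector problem: a smaller corpus would miss some topic.

This requirement is the bottleneck when documents are long, and we ask whether it is real. For a mixture it is. In an Ad-mixture, however, a topic that has no document of its own still contributes small weights to other documents. Using these weights means subtracting larger contributions, which are themselves unknown. When $n\approx k$, a given topic has weight below $1/2$ in every document with probability $1/2+o(1)$, so no average of latent points approaches it. We show that every topic can nevertheless be recovered.

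**Contributions.**

**Upper bound for latent simplices:** $k+O(\ln k)$ perturbed points determine all $k$ vertices. More generally, $n$ points tolerate perturbations of relative size $k^{-O(k/n)}$ (Theorem 4.1). The learner solves $k^{O(\ln k)}$ linear programs.

**Row Certificate:** Let $\mathbf W$ be the matrix of Dirichlet weights. Every approximately sparse vector in its row space is close to a multiple of a single row, even when the row space has codimension only $O(\ln k)$ (Theorem 4.8).

**Optimal number of documents for LDA:** Theorems 5.1 and 6.1 replace the coupon collector term by $k+k\ln k/\ln(m/d)$ and prove that this is tight. For polynomially long documents they also identify the leading constant, which is 1.

## 2. Related work

**LKP** was introduced by Bhattacharyya & Kannan (2020a), and their later paper (2020b) is the closest work to ours. It allows affinely dependent vertices and short documents, which we do not.

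Spectral methods (Anandkumar et al., 2012) learn linearly independent topics from polynomially many documents. Other guarantees assume anchor words (Arora et al., 2012) or sufficiently scattered weights (Chen et al., 2021), or fix $k$ and let $n$ grow (Do et al., 2025). For points drawn uniformly from a simplex, Najafi et al. (2021) use $O^*(k^2)$ samples. We know of no earlier guarantee with $o(k\ln k)$ documents for general affinely independent topics.

Searching a row space for sparse vectors is an idea of Spielman et al. (2012) from dictionary learning. Their approach works with $O(k\ln k)$ samples (Adamczak, 2016; Błasiok & Nelson, 2016). Cohen & Gillis (2019) prove identifiability from $O(k)$ suitably spread samples. These results concern noiseless data and coefficients with exact zeros. Dirichlet weights are never zero, and documents are noisy, so we need a quantitative argument.

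We borrow three further ideas. The path estimate in Lemma 4.5 is modelled on the analysis of alternating paths in random assignment by Frieze & Sorkin (2007). Treating concentrated and spread vectors separately is standard for random matrices (Rudelson & Vershynin, 2008). The final counting step is a sample compression argument (Littlestone & Warmuth, 1986).

## 3. Preliminaries

### 3.1. Latent simplices and Sample Complexity

The columns of an unknown $d\times k$ matrix $\mathbf M$ are the vertices of a simplex of $L_1$ diameter $\nu$. The $k\times n$ matrix $\mathbf W$ has iid $Dir(k,1/k)$ columns, and the latent points are the columns of $\mathbf P=\mathbf M\mathbf W$. We observe a perturbation $\mathbf A$ of $\mathbf P$. In LDA the columns of $\mathbf M$ are probability vectors, and $A_{\cdot,j}$ is the empirical distribution of $m$ words drawn from $P_{\cdot,j}$.

A learner outputs $k$ vectors. Its *error* is the $L_1$ Hausdorff distance between these and the columns of $\mathbf M$. The *$\varepsilon$-sample complexity* of a class of matrices is the least $n$ for which some learner has error at most $\varepsilon\nu$, with probability at least $0.99$, for every $\mathbf M$ in the class.

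Throughout, $k$ is sufficiently large, and "whp" means with probability $1-o(1)$ as $k\to\infty$, uniformly in $d,m,n$ and $\mathbf M$. The constants are large and have not been optimized.

### 3.2. The Dirichlet prior

**Lemma 3.1** *Let $w\sim Dir(k,1/k)$ and $\ell\in[k]$.*

*(i) $-\ln w_\ell$ has density $\frac{\sin(\pi/k)}{\pi}(e^u-1)^{-1/k}$. Hence $\Pr(w_\ell\ge e^{-u})$ is at least $(1-o(1))u/k$ for $0\le u\le\ln^2k$, and at most $u/(k-1)$ for $u\ge1$.*

*(ii) The vector $V=(w_{\ell'}/(1-w_\ell))_{\ell'\ne\ell}$ is independent of $w_\ell$, and $\mathbb E\sum_{\ell'}V_{\ell'}^a\to1/a$ for each fixed $a>0$.*

*(iii) For $F\subseteq[k]$, $\Pr(w_{\ell'}\ge b\ \ \forall\ell'\in F)\le\Pr(w_1\ge b)^{|F|}$.*

*(iv) If $y\in\mathbb R^k$ has $s$ coordinates of modulus at least $a$, and $0<b<1$, then*
$$\Pr(|y\cdot w|\le ab^2)\le(1+b^2)\,b^{s/k}.$$

**Proof:** Parts (i) and (ii) follow from the standard facts that $w_\ell\sim\mathrm{Beta}(1/k,1-1/k)$ and that $V\sim Dir(k-1,1/k)$ is independent of it. The other coordinates of $w$ equal $(1-w_\ell)V$, so the chance that a given set of them are all at least $b$ decreases with $w_\ell$. This gives (iii) by induction.

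Multiplying $w$ by an independent standard exponential variable gives iid Gamma$(1/k)$ coordinates. Their characteristic function yields the identity of Cifarelli & Regazzini (1990),
$$\mathbb E\,(1-\mathrm i\,y\cdot w)^{-1}=\prod_\ell(1-\mathrm i\,y_\ell)^{-1/k}.$$
Apply it to $y/(ab)$. The real part of the left side is at least $\Pr(|y\cdot w|\le ab^2)/(1+b^2)$. The modulus of the right side is at most $b^{s/k}$. ∎

## 4. Sample complexity of latent simplices using Sparse Rows

**Notations:** We write $\mu=n/k$. In this section $1\le\mu\le\ln k/\ln\ln k$.

### 4.1. The intuition behind the learner

1. Evaluating an affine function on the data gives, up to noise, a vector $x^T\mathbf W$. So the data reveal the row space of $\mathbf W$.
2. The $i$-th largest entry of a row is roughly $e^{-i/\mu}$. At precision $k^{-O(1/\mu)}$, each row therefore has $O(\ln k)$ nonzero entries.
3. A combination of several rows cannot be as sparse. Cancelling its large entries brings in more rows, whose entries must be cancelled in turn. This continues until $x$ is dense, and $O(\ln k)$ spare columns rule out dense $x$.
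4. We can thus find the rows by enumerating supports, and then solve for $\mathbf M$. Each vertex is estimated by an affine combination of data points, with negative coefficients allowed.

### 4.2. Assumption and main theorem

**Definition 4.1 (Altitude Assumption)** *$\mathbf M$ has altitude at least $\sigma$ if each column is at $L_1$ distance at least $\sigma$ from the affine hull of the others.*

This is the Well Separated Assumption of Bhattacharyya & Kannan (2020b) with the affine hull in place of the convex hull. Every affinely independent $\mathbf M$ satisfies it for some $\sigma>0$.

Constant altitude does not require anchor words. Let $H$ consist of $k$ non-constant columns of a normalized $d\times d$ Hadamard matrix. The topics $M_{i,\ell}=(1+H_{i,\ell}/2)/d$ have altitude at least $1/2$, although the probability of each word varies by at most a factor 3 across topics.

**Theorem 4.1** *There is an absolute constant $C$ with the following property. Suppose $\mathbf M$ has altitude at least $\sigma$, and*
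$$k+C\ln k\le n\le\frac{k\ln k}{\ln\ln k},\qquad \max_j\|A_{\cdot,j}-P_{\cdot,j}\|_1\le\sigma k^{-Ck/n}.$$
*Then a learner which knows $k$ and $\sigma$, and solves $k^{O(\ln k)}$ linear programs of size $\mathrm{poly}(n,d)$, has error at most $\nu k^{-2k/n}$ whp. The probability is over $\mathbf W$ alone, and the perturbations may be adversarial.*

**Corollary 4.2 (Latent Simplex Upper Bound)** *From $k+\lceil C\ln k\rceil$ latent points, each perturbed by at most $\sigma k^{-C}$, all vertices can whp be found to within $\nu/k$.*

### 4.3. The row space of the weight matrix

Fix a constant $\kappa\ge\kappa_0$, where $\kappa_0$ is a sufficiently large absolute constant. Put
$$\eta=k^{-\kappa/\mu},\qquad\lambda=\kappa\ln k,\qquad t=\lfloor1.5\lambda\rfloor .$$
Thus $k^{-\kappa}\le\eta\le(\ln k)^{-\kappa}$.

Form a bipartite graph on the rows and columns of $\mathbf W$, in which $(\ell,j)$ is an *edge* if $W_{\ell,j}\ge k^{-\kappa-1}$. The non-edges of a column have total weight at most $\eta$. For $\ell'\neq\ell$ define
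$$\rho_{\ell j}=\frac{1-W_{\ell,j}}{W_{\ell,j}},\qquad V^{\ell j}_{\ell'}=\frac{W_{\ell',j}}{1-W_{\ell,j}}.$$
Call $(\ell,j)$ *tame* if $\sum_{\ell'}(V^{\ell j}_{\ell'})^{1/2}\le5$. By Lemma 3.1(ii) and Markov's inequality, this has probability at least $0.55$ and is independent of $W_{\ell,j}$. The 40 heaviest tame edges at a row are its *strong* edges.

**Lemma 4.3** *Whp, every row has at most $t$ entries $\ge\eta^{1.2}$, at least $0.85\lambda$ entries $\ge\eta^{0.9}$, and at least 40 tame entries $\ge\eta^{0.005}$. Also, every column satisfies $\sum_\ell W_{\ell,j}^{1/2}\le\ln k+1$.*

**Proof:** The three counts are binomial. Their means are $(1.2+o(1))\lambda$, $(0.9+o(1))\lambda$ and at least $0.002\lambda$. By Chernoff's bound, each claim fails for a given row with probability at most $k^{-2}$ when $\kappa_0$ is large.

By Lemma 3.1(i) and (iii), a column has $g=\lceil\ln^2k\rceil$ entries $\ge k^{-2}$ with probability at most $(6\ln k/g)^g=o(1/n)$. Otherwise its entries $\ge k^{-2}$ contribute at most $\ln k$ to the sum, by Cauchy–Schwarz, and the rest contribute at most 1. ∎

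**Lemma 4.4** *Whp, for every set $I$ of at most $k/\ln^{20}k$ rows, at most $4|I|$ edges join $I$ to columns that have two or more neighbours in $I$.*

**Proof:** A violation with $|I|=s$ consists of $f>4s$ edges into $b\le f/2$ columns. By Lemma 3.1(i) and (iii), any $f$ given edges are all present with probability at most $p^f$, where $p=\ln^2k/k$. Also $\binom nb\le(n/s)^be^s\le(2n/s)^{f/2}$. So for given $s,b,f$ the probability of a violation is at most
$$\binom ks\binom nb\binom{sb}fp^f\le\Big[\Big(\frac{ek}s\Big)^{1/4}\Big(\frac{2n}s\Big)^{1/2}2sp\Big]^f\le(4\ln^{-2.5}k)^f.$$
The sum over $f$ and over $s,b\le f$ is $o(1)$. ∎

A *strong path* of length $h$ is a sequence $\ell_0,j_0,\ell_1,\dots,j_{h-1},\ell_h$ of distinct rows and distinct columns in which each $(\ell_i,j_i)$ is a strong edge. Its *cost* is
$$\prod_{i<h}10\,\rho_{\ell_ij_i}\big(V^{\ell_ij_i}_{\ell_{i+1}}\big)^{1/2}.$$
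Some rows have only polynomially small entries, so one step can be very costly. The next lemma shows that such costs do not accumulate along a path.

**Lemma 4.5** *There is an absolute constant $C_1$, independent of $\kappa$, such that whp every strong path of length $h\le2\ln k$ has cost at most $k^{C_1/\mu}e^{-h}$.*

**Proof:** Fix a sequence of distinct rows and columns, and condition on its $h$ columns. Suppose each $(\ell_i,j_i)$ is an edge, and let $u_i=-\ln W_{\ell_i,j_i}$. Say that one of the other $n-h$ columns $j$ has *type $i$* if

- $W_{\ell_i,j}>e^{-u_i}$,
- $(\ell_i,j)$ is tame, and
- $V^{\ell_ij}_{\ell_{i'}}<k^{-\kappa-1}$ for all $i'\ne i$.

The last condition makes the types mutually exclusive. It fails with probability $O(hk^{-1/2})$, by Lemma 3.1(ii) with $a=1/(2\kappa+2)$. The last two conditions are jointly independent of the first. Hence the number $X$ of columns that have a type is binomial with mean at least $0.4\mu\sum_iu_i$.

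If the path is strong, each type occurs fewer than 40 times. So the conditional probability that it is strong is at most
$$\Pr(X\le40h)\le2^{40h}\,\mathbb E\,2^{-X}\le\prod_{i<h}2^{40}e^{-\mu u_i/5}.$$

Let $q=\mu/300$. Multiply this bound by the $q$-th power of the cost, average over the $h$ independent columns, and sum over sequences. By Lemma 3.1(i) and (ii), the expected sum of $\mathrm{cost}^q$ over strong paths of length $h$ is at most $kJ^h$, where, with $\rho=e^u-1$,
$$J=2^{40}\mu\int_0^\infty(10\rho)^q\rho^{-1/k}e^{-\mu u/5}\,du\;\cdot\;\mathbb E\sum_{\ell'}V_{\ell'}^{q/2}.$$
The last factor is at most 601, since $q/2\ge1/600$. Bernoulli's inequality gives $\rho\le e^{30u}/30$, so $(10\rho)^q\rho^{-1/k}\le2\cdot3^{-q}e^{\mu u/10}$. Therefore $J\le C_2e^{-q}$ for an absolute constant $C_2$.

By Markov's inequality, whp every strong path of length $h\le2\ln k$ has $\mathrm{cost}^q\le k^{2+2\ln C_2}e^{-qh}$. Take $q$-th roots. ∎

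**Definition 4.2** *A vector $x\in\mathbb R^k$ is **spurious** if $\|x\|_\infty\le1$, at least two of its coordinates have modulus $\ge\eta^{0.02}$, and $|x\cdot W_{\cdot,j}|\le\eta^{0.97}$ for all but at most $t$ columns $j$.*

**Lemma 4.6** *Whp, every spurious $x$ has more than $k/\ln^{21}k$ coordinates of modulus at least $\eta^{0.94}$, and satisfies $\|x\|_\infty>k^{1/4}\eta^{0.94}$.*

**Proof:** Assume the conclusions of Lemmas 4.3–4.5, and let $S$ be the set of exceptional columns of $x$. If $j\notin S$ and $|x_\ell|W_{\ell,j}\ge\eta^{0.95}$, then
$$\sum_{\ell'\ne\ell:\ (\ell',j)\text{ an edge}}|x_{\ell'}|W_{\ell',j}\ \ge\ |x_\ell|W_{\ell,j}-\eta^{0.97}-\eta\ \ge\ \tfrac12|x_\ell|W_{\ell,j}.\tag{1}$$

*The initial set.* Take two rows with $|x_\ell|\ge\eta^{0.02}$. Together they have between $1.7\lambda$ and $2t$ edges of weight at least $\eta^{0.9}$. For each such edge whose column is outside $S$, (1) supplies another neighbour $\ell'$ of that column with $|x_{\ell'}|\ge\eta^{0.93}$. Let $I_0$ consist of the two rows and these neighbours, so that $|I_0|\le2t+2$.

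Each of these edges either ends in a column with two neighbours in $I_0$, or is the only edge from $I_0$ to some column of $S$. Lemma 4.4 gives $1.7\lambda\le4|I_0|+t$. Hence $|I_0|\ge t/30$.

*Growth.* We build sets $I_0\subset I_1\subset\cdots$ in rounds. Each row $\ell$ added in round $h$ will be the end of a strong path of length $h$ from some $\ell_0\in I_0$, with $|x_{\ell_0}|\le\mathrm{cost}\cdot|x_\ell|$. For $h\le2\ln k$ and $\kappa\ge100C_1$, Lemma 4.5 then gives
$$|x_\ell|\ge\eta^{0.93}k^{-C_1/\mu}e^h\ge\eta^{0.94}e^h.\tag{2}$$

Suppose $|I_h|\le k/\ln^{21}k$. Go through the strong edges $(\ell,j)$ with $j\notin S$ and $\ell$ added in round $h$, one at a time. If $j$ already has two neighbours among the rows collected so far, do nothing. Otherwise note that (1) applies, by (2) and Lemma 4.3. By tameness it gives a neighbour $\ell'\ne\ell$ of $j$ with
$$|x_\ell|\le10\,\rho_{\ell j}\big(V^{\ell j}_{\ell'}\big)^{1/2}|x_{\ell'}|.$$
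Add $\ell'$, extending the path to $\ell$ by $j,\ell'$. The row $\ell'$ is new, and no column is used twice, so the extended path is strong.

The resulting set satisfies $|I_{h+1}|\le41|I_h|$. Counting the strong edges at $I_h$ as we did for the initial set,
$$40|I_h|\le4|I_{h+1}|+t\le4|I_{h+1}|+30|I_h|.$$
So each round multiplies the size by a factor between 2 and 41. The size therefore first exceeds $k/\ln^{21}k$ in a round $h$ with $\frac14\ln k<h\le2\ln k$. Both claims now follow from (2). ∎

**Lemma 4.7** *There is an absolute constant $c_0>0$ such that, if $\mu\le2$, then whp every spurious $x$ has at least $c_0k$ coordinates of modulus at least $\eta^{0.95}$.*

**Proof:** We use the relative Vapnik–Chervonenkis inequality (Anthony & Shawe-Taylor, 1993). Consider a class of sets with growth function $\Pi$, and the empirical measure $\mathbb P_n$ of $n$ iid samples from $\mathbb P$. The probability that some set $E$ in the class has $\mathbb P(E)-\mathbb P_n(E)>\delta\sqrt{\mathbb P(E)}$ is at most $4\Pi(2n)e^{-n\delta^2/4}$.

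Apply this to the sets $E=\{w:|y\cdot w|>b\}$, where $y$ has at most $r$ nonzero coordinates. Each is a union of two halfspaces in $r$ coordinates, so Sauer's lemma gives $\ln\Pi(2n)=O(r\ln(ek/r))$. Note that $r\ln(ek/r)\ge\ln k$. Hence, for an absolute constant $C_3$, whp all $r\in[k]$ and all such $E$ satisfy
$$|\{j:W_{\cdot,j}\in E\}|\ge\tfrac n2\Pr(w\in E)-C_3\,r\ln(ek/r).\tag{3}$$

Suppose a spurious $x$ has $s>k/\ln^{21}k$ coordinates of modulus at least $a$, where $a/k^3\ge\eta^{0.95}$. Let $y$ retain the $r\ge s$ coordinates of modulus at least $a/k^3$, and let $E=\{w:|y\cdot w|>a/k^2\}$. Lemma 3.1(iv) gives
$$\Pr(w\in E)\ge1-k^{-s/k}-k^{-2}\ge\tfrac12\min(1,s\ln k/k).$$
A column in $E$ has $|x\cdot W_{\cdot,j}|>a/k^2-a/k^3>\eta^{0.97}$, so there are at most $t$ such columns. By (3),
$$C_3\,r\ln(ek/r)\ge\tfrac15\min(k,s\ln k).$$
If $s\le k/\ln k$, this implies $r\ge s\sqrt{\ln k}$, because $\ln(ek/r)\le22\ln\ln k$. If $s>k/\ln k$, it implies $r\ge c_0k$.

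Start from $a=\eta^{0.94}$, using Lemma 4.6, and repeat this step at most 41 times. This is permitted because $\eta\le k^{-\kappa/2}$, so that $\eta^{0.94}k^{-123}\ge\eta^{0.95}$ when $\kappa_0$ is large. ∎

**Theorem 4.8 (Row Certificate Theorem)** *Suppose that either $k+3\lambda\le n\le2k$ or $\mu\ge4\kappa$. Then whp:*

*(a) If $\|x\|_\infty\le1$ and $|x\cdot W_{\cdot,j}|\le\eta$ for all but at most $t$ columns, then at most one coordinate of $x$ has modulus $\ge\eta^{0.01}$.*

*(b) $\|x^T\mathbf W\|_\infty\ge\eta\|x\|_\infty$ for all $x$.*

**Proof:** A counterexample to (a) is spurious. If $\mu\ge4\kappa$ then $\eta\ge k^{-1/4}$, and Lemma 4.6 shows that no spurious vector exists.

Now let $k+3\lambda\le n\le2k$, and let $x$ be a counterexample with exceptional set $S$. We replace $x$ by a spurious vector that has a short description. From the vectors $\eta^{-0.97}W_{\cdot,j}$ ($j\notin S$) and the unit vectors $e_1,\dots,e_k$, choose $k$ with largest absolute determinant. Let $B$ and $Q$ index the chosen columns and unit vectors, and let $z^{(j)}$ ($j\in B$) and $y^{(\ell)}$ ($\ell\in Q$) form the dual basis.

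By Cramer's rule and maximality, each dual vector $y$ has $\|y\|_\infty\le1$ and $|y\cdot W_{\cdot,j}|\le\eta^{0.97}$ for all $j\notin S$. Moreover,
$$x=\sum_{\ell\in Q}x_\ell\,y^{(\ell)}+\sum_{j\in B}\eta^{-0.97}(x\cdot W_{\cdot,j})\,z^{(j)}.$$
The second sum has $L_\infty$ norm at most $k\eta^{0.03}\le\eta^{0.01}/2$, so $Q$ is nonempty.

- If $Q=\{\ell\}$, let $y=y^{(\ell)}$. It has two coordinates of modulus at least $\eta^{0.01}/2$.
- If $|Q|\ge2$, let $y$ be the average of $y^{(\ell)}$ over the two smallest $\ell\in Q$. It has two coordinates equal to $1/2$.

In both cases $y$ is spurious. By Lemma 4.7 it has $c_0k$ coordinates of modulus at least $\eta^{0.95}$. Furthermore, $y$ is determined by $B$, $Q$ and the columns in $B$.

Fix $B$ and $Q$, and condition on the columns in $B$. Suppose the resulting $y$ is defined and has $c_0k$ such coordinates. By Lemma 3.1(iv), each of the other $f=n-|B|$ columns independently satisfies $|y\cdot W_{\cdot,j}|\le\eta^{0.97}$ with probability at most $2\eta^{0.01c_0}\le k^{-6}$. Since $f>n-k\ge2t$, at least half of them must do so for $y$ to be spurious. This has probability at most $2^fk^{-3f}$.

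As $|Q|\le f$, there are at most $(nk)^f\le(2k^2)^f$ pairs $(B,Q)$ with a given $f$. The total probability is at most $\sum_{f\ge1}(4/k)^f=o(1)$, which proves (a).

For (b), suppose $|x_\ell|=\|x\|_\infty=1$ and $\|x^T\mathbf W\|_\infty<\eta$. By (a), all other coordinates have modulus below $\eta^{0.01}$. Lemma 4.3 gives a column with $W_{\ell,j}\ge\eta^{0.005}$. Then $|x\cdot W_{\cdot,j}|\ge\eta^{0.005}-\eta^{0.01}>\eta$, a contradiction. ∎

### 4.4. The learner

**Proof (of Theorem 4.1):** Take $\kappa=2000\kappa_0$ and $C=4\kappa^2$. If $2<\mu<4\kappa$, keep only the first $2k$ points and reset $\mu=2$. Now Theorem 4.8 applies with both parameters $\kappa$ and $\kappa_0$, and all perturbations are at most $\sigma\eta^2$.

Put $R=k^{\kappa_0/\mu}\ge(\ln k)^{\kappa_0}$, so that $\eta=R^{-2000}$. We use Lemma 4.3 and Theorem 4.8(a) with parameter $\kappa$. We use Theorem 4.8(b) with parameter $\kappa_0$, where it reads
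$$\|x\|_\infty\le R\,\|x^T\mathbf W\|_\infty\quad\text{for all }x.\tag{4}$$
Let $\omega_\ell=\max_jW_{\ell,j}$, and let $\mathbf Y$ have rows $Y_\ell=W_{\ell,\cdot}/\omega_\ell$. By (4), $\omega_\ell\ge1/R$ and $\|Y_\ell-Y_{\ell'}\|_\infty\ge1/R$ for $\ell\ne\ell'$.

**Step 1: From Data to Candidate rows.** For each $S\subset[n]$ of size $t$ and each $j_0\in[n]$, seek an affine function $\phi(a)=v\cdot a+b$ with $\|v\|_\infty\le R/\sigma$ whose values $y_j=\phi(A_{\cdot,j})$ satisfy
$$\|y\|_\infty\le1+\eta,\qquad y_{j_0}\ge1-\eta,\qquad|y_j|\le\eta\quad(j\notin S).\tag{5}$$
This is a linear program. Record one vector $y$ from each feasible program.

We claim that every feasible $y$ is within $\xi=R^{-18}$ of some $Y_\ell$ in $L_\infty$. Put $x_\ell=\phi(M_{\cdot,\ell})$. Then $\|y-x^T\mathbf W\|_\infty\le R\eta^2\le\eta/2$, so (4) gives $\|x\|_\infty\le2R$. By Theorem 4.8(a) applied to $x/(2R)$, all coordinates but one, say $x_\ell$, have modulus below $2R^{-19}$. Hence $\|y-cY_\ell\|_\infty\le3R^{-19}$ with $c=x_\ell\omega_\ell$. The first two constraints in (5) force $|c-1|\le4R^{-19}$, and the claim follows.

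Conversely, every row is found. By the Altitude Assumption and duality, some affine function with $\|v\|_\infty\le1/\sigma$ equals 1 at $M_{\cdot,\ell}$ and 0 at the other vertices. Divide it by $\omega_\ell$. The result satisfies (5) when $j_0$ maximizes $W_{\ell,j}$ and $S$ contains every $j$ with $W_{\ell,j}\ge\eta^{1.2}$. Such an $S$ exists by Lemma 4.3.

The feasible vectors of this program form a convex set. This set lies in the union of the disjoint closed $\xi$-balls around the rows of $\mathbf Y$, and it meets the ball around $Y_\ell$. So it lies entirely in that ball.

**Step 2: From Candidate rows to the Weight matrix.** Select a maximal set of recorded vectors at pairwise $L_\infty$ distance more than $1/(2R)$. It contains exactly one vector for each row, and we index it accordingly. Replace all entries that are at most $2\xi$ by zero, and call the resulting matrix $\hat{\mathbf Y}$. Then
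$$|\hat Y_{\ell,j}-Y_{\ell,j}|\le\min(3\xi,Y_{\ell,j})\le(3\xi R\,W_{\ell,j})^{1/2}.$$
By Lemma 4.3, every column of $\hat{\mathbf Y}-\mathbf Y$ has $L_1$ norm at most $R^{-7}$.

**Step 3: From the Weight matrix to Vertices.** For each $\ell$, find $z\in\mathbb R^n$ with
$$\|z\|_1\le R,\qquad\|\hat{\mathbf Y}z-e_\ell\|_1\le R^{-6}.$$
Output $\mathbf A\bar z$, where $\bar z=z/\sum_jz_j$.

The dual form of (4) gives $z^0$ with $\mathbf Wz^0=e_\ell$ and $\|z^0\|_1\le R$. So $\omega_\ell z^0$ is feasible. Any feasible $z$ has $\|\mathbf Yz-e_\ell\|_1\le2R^{-6}$, and hence $\|\mathbf Wz-\omega_\ell e_\ell\|_1\le2R^{-6}$. The columns of $\mathbf W$ sum to 1, so $|\sum_jz_j-\omega_\ell|\le2R^{-6}$.

It follows that $\|\bar z\|_1\le2R^2$ and $\|\mathbf W\bar z-e_\ell\|_1\le8R^{-5}$. The entries of $\mathbf W\bar z-e_\ell$ sum to zero, so
$$\|\mathbf A\bar z-M_{\cdot,\ell}\|_1\le4R^{-5}\nu+2R^2\sigma\eta^2\le\nu R^{-4},$$
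using $\sigma\le\nu$. This is within the stated error. The number of linear programs is $n\binom nt+k=k^{O(\ln k)}$. ∎

## 5. LDA: Upper bound

Let $\mathcal M_\sigma(d,k)$ be the class of $d\times k$ topic matrices with altitude at least $\sigma$.

**Theorem 5.1 (LDA Upper Bound)** *Let $C$ be as in Theorem 4.1, and suppose $T=\sigma^2m/(4d)$ is at least $\ln^{3C}k$. Then*
$$n=\Big\lceil\max\Big(k+C\ln k,\ \frac{2Ck\ln k}{\ln T}\Big)\Big\rceil$$
*documents suffice to learn every $\mathbf M\in\mathcal M_\sigma(d,k)$, whp, with error at most $\nu k^{-2k/n}\le\nu/\ln^2k$.*

**Proof:** By Cauchy–Schwarz, $\mathbb E\|A_{\cdot,j}-P_{\cdot,j}\|_1\le\sqrt{d/m}$, conditionally on $\mathbf W$. Changing one word changes this norm by at most $2/m$. By McDiarmid's inequality, the norm exceeds $2\sqrt{d/m}$ with probability at most $e^{-d/2}$.

Affine independence forces $d\ge k$. So whp all perturbations are at most $\sigma T^{-1/2}\le\sigma k^{-Ck/n}$. The hypothesis on $T$ gives $n\le k\ln k/\ln\ln k$, and Theorem 4.1 applies. ∎

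## 6. Lower bounds

The following bounds hold even if the learner is given $\mathbf W$ and every topic has an anchor word.

**Theorem 6.1 (LDA Lower Bound)** *Let $d\ge2k+2$ and $\varepsilon\le10^{-4}$. The $\varepsilon$-sample complexity of $\mathcal M_{1/2}(d,k)$ exceeds*

*(i) $k-16k^{2/3}$, for every $m$;*

*(ii) $k\ln k/(8\ln(m/d))$, whenever $m\ge d\ln k$.*

**Lemma 6.2** *Let $d$ and $\varepsilon$ be as above. Suppose that, with probability at least $0.9$ over $\mathbf W$, there are $\ell\in[k]$ and $x\in\mathbb R^k$ with*
$$x_\ell=1,\qquad\|x\|_2^2\le2,\qquad\|x^T\mathbf W\|_2^2\le d/m.\tag{6}$$
*Then $n$ documents do not suffice.*

**Proof:** Let $h=\lfloor(d-k)/2\rfloor$, so that $4h\ge d$. Give each topic a private word of probability $1/2$. For each $i\le h$ take two more words $i^+,i^-$, with probabilities $(1\pm Z_{i,\ell}/2)/(4h)$ in topic $\ell$. The $Z_{i,\ell}$ are iid with density $\cos^2(\pi z/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$. Every such matrix lies in $\mathcal M_{1/2}(d,k)$.

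Condition on a $\mathbf W$ satisfying (6), and choose $\ell$ and $x$ as functions of $\mathbf W$. Moving $Z_{i,\cdot}$ in direction $x$ changes $P_{i^\pm,j}$ at rate $\pm(x\cdot W_{\cdot,j})/(8h)$. Since $P_{i^\pm,j}\ge1/(8h)$, the Fisher information of the corpus in this direction is at most $m\|x^T\mathbf W\|_2^2/(4h)\le1$.

We now use the van Trees argument (Gill & Levit, 1995). Let $\psi$ be the derivative in this direction of the log joint density of $Z$ and the corpus. Then $\mathbb E\psi^2\le\pi^2\|x\|_2^2+1$. For any bounded estimator $\hat Z_i$, integration by parts gives $\mathbb E[(\hat Z_i-Z_{i,\ell})\psi]=x_\ell=1$. By Cauchy–Schwarz,
$$\mathbb E(\hat Z_i-Z_{i,\ell})^2\ge\frac1{2\pi^2+1}>0.048.\tag{7}$$

Given a learner, let $v$ be its output with the largest weight on the private word of topic $\ell$. Let $\hat Z_i$ be $4h(v_{i^+}-v_{i^-})$, clipped to $[-1,1]$. Put $L=\frac1h\sum_i(\hat Z_i-Z_{i,\ell})^2$, and set $L=0$ when (6) cannot be met.

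When the learner succeeds, $\|v-M_{\cdot,\ell}\|_1\le2\varepsilon$, which gives $L\le16\varepsilon$. Always $L\le4$. A success probability of $0.99$ would thus give $\mathbb EL\le0.0416$. But (7) gives $\mathbb EL>0.9\cdot0.048=0.0432$. ∎

**Proof (of Theorem 6.1):** We verify the hypothesis of Lemma 6.2 in each case.

(i) Let $n=(1-b)k$ with $b\ge16k^{-1/3}$. Scale the columns of $\mathbf W$ by independent standard exponential variables. The resulting matrix $G$ has iid Gamma$(1/k)$ entries and the same left kernel. Let $N$ be the orthogonal projection onto this kernel. If $N_{\ell\ell}\ge1/2$ for some $\ell$, then $x=Ne_\ell/N_{\ell\ell}$ satisfies (6).

Let $g$ be row $\ell$ of $G$, and let $G'$ consist of the other rows. By the Sherman–Morrison formula, $N_{\ell\ell}=1/(1+U)$, where $U=g(G'^TG')^{-1}g^T$. By symmetry $\mathbb EN_{\ell\ell}=b$. Hence $\Pr(N_{\ell\ell}\ge b/2)\ge b/2$, and so $\Pr(U\le2/b)\ge b/2$.

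The density of $g$ is proportional to $\prod_jg_j^{1/k-1}e^{-g_j}$. For $0<\tau<1$ and any measurable set $E$, a change of variables gives
$$\Pr(g\in\tau E)\ge\tau^{n/k}\Pr(g\in E)\ge\tau\Pr(g\in E).$$
Apply this conditionally on $G'$, with $\tau=\sqrt{b/6}$. We get $\Pr(U\le1/3)\ge b^{3/2}/5$. Therefore $F=\sum_\ell\max(N_{\ell\ell}-\frac12,0)$ has mean at least $kb^{3/2}/20$.

Replacing one row of $G$ preserves an $(n-1)$-dimensional subspace of its column space. So $N$ changes by a difference of two rank-one projections, and $F$ changes by at most 2. The Efron–Stein inequality gives $\mathrm{Var}\,F\le k$. By Chebyshev's inequality, $\Pr(F=0)\le400/(kb^3)<0.1$.

(ii) Let $n\le k\ln k/(8\ln(m/d))$ and $q=\lceil m/d\rceil$. For the analysis, draw $q$ topic labels from each column of $\mathbf W$. These follow a Pólya urn (Blackwell & MacQueen, 1973): the $i$-th label of a column is a fresh uniform topic with probability $1/i$, and otherwise copies an earlier label of that column.

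The total number of fresh draws is a sum of independent indicators, with mean at most $2n\ln(m/d)\le\frac14k\ln k$. So whp it is at most $\frac12k\ln k$. By the coupon collector theorem, whp some topic is never drawn. Let $\ell$ be the first such topic.

Given the labels, $W_{\ell,j}\sim\mathrm{Beta}(1/k,\,q+1-1/k)$. The conditional mean of $\|W_{\ell,\cdot}\|_2^2$ is therefore at most $2n/(kq^2)$. This is $o(1/q)$, because $n/k=o(\ln k)$ and $q\ge\ln k$. By Markov's inequality, $x=e_\ell$ satisfies (6) whp. ∎

**Remark 6.1** *Part (ii) is the form in which the coupon collector argument survives: a document is worth order $\ln(m/d)$ coupons. Theorem 5.1 shows that a learner can use them without being told the weights.*

Theorems 5.1 and 6.1 together give the following.

**Corollary 6.3 (Optimal number of documents)** *There is an absolute constant $C'$ with the following property. Fix $\sigma\in(0,1/2]$ and $\varepsilon\in(0,10^{-4}]$, let $d\ge2k+2$, and let $n^*$ be the $\varepsilon$-sample complexity of $\mathcal M_\sigma(d,k)$. For all large $k$,*
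$$n^*=\Theta\Big(k+\frac{k\ln k}{\ln(m/d)}\Big)\qquad\text{if }m\ge d\ln^{C'}k,$$
$$k-16k^{2/3}\le n^*\le k+C'\ln k\qquad\text{if }m\ge dk^{C'}.$$

## 7. Conclusion

For affinely independent topics, long documents remove the coupon collector factor, and asymptotically one document per topic is necessary and sufficient. In this regime the Ad-mixture needs fewer samples than the mixture with the same components.

Several questions remain open. We have not shown that the additive $\ln k$ is necessary, and our learner runs in quasi-polynomial time. We have treated only the prior $Dir(k,1/k)$. We also do not know whether $k\ln k$ samples are needed for well separated polytopes whose vertices are affinely dependent.
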